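# A Short Proof of a Corrected Competitive Ratio Theorem for Online Scheduling of Distributed Machine Learning Jobs with Small Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Liu, Wu, Ji and Bentley state that their online scheduler PD-ORS is $(6G_\delta/\delta)\epsilon$-competitive with a specified probability. Here $\epsilon=\max_r(1,\ln(U^r/L))$ measures the range of resource prices, and $3G_\delta/\delta$ is the approximation factor of a rounding step. Their analysis treats job demands as infinitesimal. We assume instead that a job takes at most a fraction $1/(8\epsilon^2)$ of any resource on any machine, and obtain three results. i) With steeper prices and an exact placement recursion in place of the rounding, PD-ORS is deterministic and $2\epsilon$-competitive. This gives the stated bound with probability one whenever $3G_\delta/\delta\ge1$. The proof takes about a page and uses neither linear programming nor probability. ii) The published prices and rounding also give ratio $2\epsilon$ if the machines have proportional capacities and each entire job is small relative to each machine. iii) The theorem as literally published is false. Examples show that neither change to the algorithm, and neither hypothesis in i), can be omitted.

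## 1 Introduction

A cluster that trains machine learning (ML) models must decide, as each job arrives, whether to admit it and where to run its workers and parameter servers (PSs). Yu et al. [1] proposed the algorithm PD-ORS for this task. It prices each resource exponentially in its load, searches for a cheap schedule, and admits the job if its utility exceeds the cost. Their main result [1, Theorems 5 and 6] says that the output is feasible and satisfies

$$
\mathrm{OPT}\le \frac{6G_\delta}{\delta}\,\epsilon\cdot\mathrm{ALG},
\qquad \epsilon\triangleq\max_r\Big(1,\ln\frac{U^r}{L}\Big), \tag{1}
$$

with a probability that tends to one as the number of rounding attempts grows. The parameter $\delta$ lies in $(0,1]$, and $G_\delta$ is the factor by which a fractional placement is scaled before rounding.

The argument in [1] uses two rounding lemmas based on Chernoff bounds, the dual of an exponentially large linear program, and three further lemmas. It identifies price increments with differentials, on the assumption that a job's demand is much smaller than a machine's capacity [1, Appendix C]. We make this assumption quantitative (Assumption 1) and give a direct proof.

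**The published statement is false as it stands, even for small demands, so what we prove is a corrected statement.** It has the same bound (1) and the same constants $U^r$ and $L$. Our results are as follows.

- **Arbitrary clusters.** We change the price exponent and replace the rounding by an exact recursion. For small demands, the resulting algorithm is $2\epsilon$-competitive. Thus (1) holds with probability one in both regimes, $G_\delta\le1$ and $G_\delta>1$, provided the approximation factor $3G_\delta/\delta$ is at least one (Theorem 2).
- **Proportional machines.** Suppose that the machines have proportional capacity vectors and that each entire job is small on each machine. Then the published prices and rounding give ratio $2\epsilon$ on every run, provided infeasible roundings are discarded (Theorem 3).
- **Need for the corrections.** Bound (1) can fail if jobs are large, if the published prices are kept, if the published rounding is kept, or if $3G_\delta/\delta<1$ (Examples 1–4).

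Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the algorithm and the theorems, Section 5 the examples, and Section 6 the conclusion. The main proof is in Appendix A.

## 2 Related Work

Admission control by exponential prices goes back to Awerbuch, Azar and Plotkin [2]. So does the outline of our proof: the accepted utility bounds the final prices, and the final prices bound the optimum. Bartal, Gonen and Nisan [3] and Krysta and Vöcking [4] use this outline for requests that choose among many bundles. Buchbinder and Naor [5] develop its primal-dual form.

Sun et al. [6] and Amidu, Elbassioni and Gabor [7] treat time-indexed knapsacks with small but finite items. Their bounds involve different parameters, and the options of each request are listed explicitly. Separating runs according to whether capacity ever binds is a device also found in [6], and a price exponent equal to twice a logarithm appears in [7]. The observation that one saturated resource forces a large total price underlies the stopping rule of Garg and Könemann [8].

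The closest work besides [1] is OASiS, by Bao et al. [9], which supplies the form of the prices and the recursion over time slots. Our recursion over machines is the textbook knapsack recursion.

We know of no other proof of the theorem of [1], and we claim no novelty for the techniques above. Our proof is short for three reasons:

1. Exact placement removes the whole probabilistic analysis.
2. The initial prices are charged to one admitted job, rather than to the optimum.
3. If an optimal schedule is ever blocked, the price of that one resource already bounds the entire optimum.

No result from the cited papers is used in our proofs.

## 3 System Model and Problem Formulation

**1) Resources.** There are time slots $t=1,\dots,T$, machines $h=1,\dots,H$ and resource types $r=1,\dots,R$. A *resource* is a triple $k=(t,h,r)$, with capacity $C_k=C_h^r>0$.

**2) Learning Jobs.** Job $i$ arrives in slot $a_i$ and must train $V_i$ samples ($V_i=E_iK_i$ in [1]). A worker needs $\alpha_i^r\ge0$ units of type $r$, and a PS needs $\beta_i^r\ge0$ units. The job *uses* type $r$ if $\alpha_i^r+\beta_i^r>0$. Every job uses some type, and every type is used by some job.

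A *placement* in a slot puts $w_h$ workers and $s_h$ PSs on each machine $h$, where these counts are nonnegative integers. The totals $W=\sum_hw_h$ and $Z=\sum_hs_h$ must be *admissible*: $W=\gamma_iZ$ and $W\le F_i$. Here $\gamma_i>0$ is the job's worker-to-PS ratio and $F_i\ge1$ is its batch size.

A placement trains $\lfloor W/\tau_i^{\rm int}\rfloor$ samples if it lies on one machine, and $\lfloor W/\tau_i^{\rm ext}\rfloor$ otherwise. The per-sample times $0<\tau_i^{\rm int}\le\tau_i^{\rm ext}$ are the values of $\tau_i+2g_i\gamma_i/(bF_i)$ in [1] at the internal and external link rates $b$. We count whole samples in each slot, as the dynamic program of [1] does, and treat the ratio [1, Eq. (2)] as a constraint.

A *schedule* $\pi$ for job $i$ consists of placements, possibly empty, in slots $a_i,\dots,T$ that together train at least $V_i$ samples. Its demand on $k=(t,h,r)$ is

$$d_k(\pi)=\alpha_i^rw_h[t]+\beta_i^rs_h[t].$$

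Its utility is $u(\pi)=u_i(\tilde t-a_i)$, where $\tilde t$ is its last nonempty slot and $u_i$ is positive and non-increasing.

**3) Objective.** A feasible solution selects at most one schedule per job, with total demand at most $C_k$ on every resource $k$. We write OPT for the largest total utility and ALG for the online algorithm's utility. Fix an optimal solution $(\pi_i^*)_{i\in\mathcal I^*}$.

**4) Constants and Small Demands.** Put $n_i=\lceil V_i\tau_i^{\rm int}/F_i\rceil$ and $D_i=\lceil V_i\tau_i^{\rm ext}\rceil\sum_r(\alpha_i^r+\beta_i^r)$. Choose $\mu$ with $\mu D_i\ge\sum_kC_k$ for all $i$. The constants of [1, Eqs. (13)–(14)], which the algorithm knows in advance, are

$$
U^r=\max_{i\text{ using }r}\frac{u_i(n_i-a_i)}{\alpha_i^r+\beta_i^r},
\qquad
L=\min_i\frac{u_i(T-a_i)}{2\mu D_i}.
$$

Let $\Phi_0=L\sum_kC_k$. For every schedule $\pi$ of job $i$ and every type $r$ that $i$ uses,

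$$
2\Phi_0\;\le\;u(\pi)\;\le\;U^r(\alpha_i^r+\beta_i^r)\;\le\;Le^{\epsilon}(\alpha_i^r+\beta_i^r). \tag{2}
$$

The first inequality follows from the choice of $\mu$. The second holds because $\pi$ occupies at least $n_i$ slots, so $\tilde t\ge n_i$. The third follows from the definition of $\epsilon$.

**Assumption 1 (Small Demands).** Let $\eta=1/(8\epsilon^2)$. We have $\alpha_i^r+\beta_i^r\le\eta C_h^r$ for all $i,h,r$. Moreover, every schedule $\pi$ that is admitted online or belongs to the fixed optimal solution has $d_k(\pi)\le\eta C_k$ for all $k$.

With $M_i=\max(F_i,F_i/\gamma_i)$, a sufficient condition on the input is

$$
M_i(\alpha_i^r+\beta_i^r)\le\eta C_h^r\qquad\text{for all }i,h,r. \tag{3}
$$

For fixed jobs and the least permitted $\mu$, condition (3) holds once the capacities are scaled up far enough, since $\epsilon$ grows only logarithmically. Assumption 1 itself also allows large jobs that are spread over many machines.

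## 4 Online Scheduling Algorithm Design

### 4.1 The Online Pricing Framework

Let $\rho_k$ be the load already committed on resource $k$. A placement or schedule *fits* if $\rho_k+d_k\le C_k$ for all $k$. Its *cost* is $p\cdot d=\sum_kp_kd_k$, where

$$p_k=L\exp(\sigma_r\rho_k/C_k),\qquad k=(t,h,r).$$

The published exponent is $\sigma_r=\ln(U^r/L)$. Our corrected exponent is $\sigma_r=2\epsilon-1$.

A *slot routine* receives a slot $t$ and an integer $v\ge0$. It either returns a fitting placement that trains at least $v$ samples, at cost $\theta(t,v)$, or fails and sets $\theta(t,v)=\infty$. For $v=0$ it returns the empty placement. It is *$\kappa$-approximate* on a run if, in every call, $\theta(t,v)$ is at most $\kappa$ times the cost of every fitting placement in slot $t$ that trains at least $v$ samples.

The following is Algorithms 1–3 of [1], with the exponent and the slot routine left as parameters.

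> **Algorithm 1: PD-ORS.** Start with zero loads. When job $i$ arrives:
>
> 1. Set $\Theta(a_i-1,0)=0$ and $\Theta(a_i-1,V)=\infty$ for $V>0$. For $a_i\le t\le T$ and integers $0\le V\le V_i$, compute
> $$\Theta(t,V)=\min_{0\le v\le V}\{\theta(t,v)+\Theta(t-1,V-v)\}.$$
> 2. Choose $t$ to maximize the payoff $u_i(t-a_i)-\Theta(t,V_i)$.
> 3. If the payoff is positive, admit the job with the corresponding schedule and update the loads and prices. Otherwise reject it.

The output is always feasible, because each placement fits and different slots use different resources.

### 4.2 Determining a Placement in One Slot

The published slot routine [1, Algorithm 4] compares the cheapest single-machine placement with random roundings of a scaled linear programming solution. As in the proof in [1], we take it to make a fixed number of attempts and to discard the infeasible ones.

The slot problem can instead be solved exactly, because the machines interact only through the totals $W$ and $Z$.

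> **Algorithm 2: Exact Slot Routine.**
>
> 1. Let $c_h(w,s)$ be the cost of $w$ workers and $s$ PSs on machine $h$ in slot $t$, or $\infty$ if they do not fit.
> 2. Set $f_0(0,0)=0$ and $f_0=\infty$ elsewhere. For integers $0\le W,Z\le M_i$, compute
> $$f_h(W,Z)=\min_{0\le w\le W,\ 0\le s\le Z}\{f_{h-1}(W-w,Z-s)+c_h(w,s)\}.$$
> 3. Over all admissible $(W,Z)$, consider the values $c_h(W,Z)$ with $W\ge v\tau_i^{\rm int}$ and the values $f_H(W,Z)$ with $W\ge v\tau_i^{\rm ext}$. Return a placement attaining the least value, or fail if none is finite.

### 4.3 Theoretical Performance Analysis

**Lemma 1 (Exact Placement).** *Algorithm 2 is $1$-approximate.*

*Proof.* By induction, $f_h(W,Z)$ is the least cost of fitting $W$ workers and $Z$ PSs on the first $h$ machines. Every candidate in Step 3 trains at least $v$ samples, since $\tau_i^{\rm int}\le\tau_i^{\rm ext}$. Conversely, take a fitting placement that trains at least $v$ samples. If it lies on one machine, it is a candidate of the first kind. Otherwise it costs at least as much as a candidate of the second kind. ∎

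The main result is proved in Appendix A.

**Theorem 2 (Competitive Ratio).** *Run Algorithm 1 with $\sigma_r=2\epsilon-1$, and suppose that Assumption 1 holds. On every run in which the slot routine is $\kappa$-approximate for some $\kappa\ge1$, the output is feasible and*

$$\mathrm{OPT}\le2\kappa\epsilon\cdot\mathrm{ALG}.$$

*With Algorithm 2 as the slot routine, the algorithm is deterministic and $2\epsilon$-competitive. It then satisfies (1) with probability one whenever $3G_\delta/\delta\ge1$, and in particular whenever $G_\delta>1$.*

We add three remarks.

i) Setting $\kappa=3G_\delta/\delta\ge1$ gives exactly the constant in (1). With the corrected exponent, the theorem therefore also covers the published rounding on any run where it achieves its intended factor.

ii) With the weaker requirement $\eta=1/(4\epsilon)$, the same proof gives ratio $3\kappa\epsilon$.

iii) Fractional sample counts can be allowed. Let $v$ range over the numbers $W/\tau_i^{\rm int}$ and $W/\tau_i^{\rm ext}$, and treat a nonpositive remaining workload as finished. Only $O(T^2F_i^2)$ remaining workloads arise, and the proof is unchanged.

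For proportional machines, including identical ones, the algorithm needs no correction. The next result is proved in Appendix B.

**Theorem 3 (Published Algorithm on Proportional Machines).** *Suppose that (3) holds and that $C_h^r=\omega_hC^r$, where $\sum_h\omega_h=1$. Run Algorithm 1 with the published exponent and slot routine, discarding infeasible roundings. Then every run is feasible and satisfies $\mathrm{OPT}\le2\epsilon\cdot\mathrm{ALG}$.*

**Theorem 4 (Running Time).** *Algorithms 1 and 2 process job $i$ in $O(T(HRM_i^4+V_i^2))$ arithmetic operations.*

*Proof.* In each slot, the tables $c$ and $f$ are computed once, in $O(HRM_i^4)$ operations. There are $O(M_i)$ admissible pairs, so all values $\theta(t,v)$ take $O((H+V_i)M_i)$ further operations. The values $\Theta(t,\cdot)$ take $O(V_i^2)$. ∎

Like the bound $O(TV_i^2(H^3+S))$ of [1] for $S$ rounding attempts, this is polynomial in the numerical job parameters.

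## 5 Numerical Examples

These examples explain the corrections. They are not needed for the proofs.

In all of them $T=\gamma_i=\tau_i^{\rm int}=\tau_i^{\rm ext}=1$ and $V_i=F_i$, so a job needs exactly $F_i$ workers and $F_i$ PSs. Utility functions are constant, the $D_i$ are equal, and $\mu$ is least possible. Hence $L=\min_iu_i/(2\sum_kC_k)$.

The two choices of $G_\delta$ in [1, Eqs. (29)–(30)] are

$$
G^-=1+\frac x2-\sqrt{\frac{x^2}4+x}\le\frac1{1+x},
\qquad
G^+=1+y+\sqrt{y^2+2y}\in[1+2y,\,2+2y].
$$

In these examples, $x\ge3\ln(3(RH+1)/\delta)/F_i$ and $y=\ln(3/\delta)/v$. For fixed $\delta$, the ratio promised by (1) in Examples 1–3 is therefore $O(\ln N)$. Examples 2–4 satisfy (3) when $N$, respectively $H$, is large.

**Example 1 (Small workers are not enough).** Take one machine and one type, with capacity $2N$. Two jobs have $\alpha=\beta=1$ and $F=N$. The first has utility $1$ and the second has utility $N$.

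The first job costs $2NL=1/2$, so it is admitted and fills the machine. The ratio is $N$ for any exponent. Thus the smallness assumption must concern jobs, and not only individual workers and PSs.

**Example 2 (The published exponent fails).** Take two machines with capacity vectors $(N,N^2)$ and $(N^2,N)$, where $N\ge3$. On each machine, call the type of capacity $N$ *scarce*. All jobs have $F=1$ and utility $1$. First come $N^2$ jobs with $\alpha=\beta=(\frac12,\frac12)$. Then come $N^2$ jobs with $\alpha=(\frac1N,1)$ and $\beta=(1-\frac1N,0)$. Here $U^1=U^2=1$ and $L=1/(4N+4N^2)$.

While a machine has a whole scarce unit free, a job of the first kind fits there at cost at most

$$L^{1/N}+L^{1/2}\le e^{-2/N}+\frac1{2N}<1.$$

Such a job is admitted under either slot routine. At most $2N$ of them fit, so the first phase leaves less than one scarce unit on each machine. After that, fewer than $N$ workers of the second kind fit on machine 1, and none fits on machine 2. Thus $\mathrm{ALG}\le3N$.

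All jobs of the second kind can run with their workers on machine 1 and their PSs on machine 2. The ratio is therefore at least $N/3$ on every run.

**Example 3 (The published rounding fails).** Keep these machines and let $N$ be even. Take $N^2/4$ jobs of utility $1$ with $F=4$, $\alpha=(0,1)$ and $\beta=(1,0)$. All of them fit with workers on machine 1 and PSs on machine 2. At most $N/2$ fit using single-machine placements.

Only the call $v=4$ can complete a job, and its linear program has exactly four workers in total. Scaling gives $4G^+\ge4+2\ln3>6$ or, since $x>2$, $4G^-<4/3$. Rounding two coordinates changes the total by less than two, so the rounded total is never four.

Every rounding is therefore infeasible. The ratio is at least $N/2$ on every run, whatever the prices.

**Example 4 (The bound can be unattainable when $3G_\delta/\delta<1$).** We adapt the online knapsack lower bound of [10]. Take one type and $H$ machines of capacity $H$, with $F=1$, $\alpha=\beta=\frac12$ and $\delta=1$. For $l=0,\dots,9$, input $l$ consists of one job of utility $2^9$, followed by batches $j=0,\dots,l$ of $H^2$ jobs of utility $2^j$.

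All ten inputs have $U=2^9$ and $L=1/(2H^2)$. Since $G^-\le1/(3\ln H)$, bound (1) promises a ratio of at most $4+o(1)$ as $H\to\infty$.

Fix the random choices of any online algorithm, and let $z_j$ be the fraction of batch $j$ that it admits. Feasibility requires $\sum_jz_j\le1$. A ratio of at most $c$ on input $l$ requires

$$2^9/H^2+\sum_{j\le l}2^jz_j\ge2^l/c.$$

Dividing by $2^l$ and summing over $l$ gives $2^{10}/H^2+2\ge10/c$, so $c\ge5-o(1)$. For large $H$, every online algorithm thus misses the promised guarantee on one of these inputs with probability at least $1/10$.

## 6 Conclusion

For small demands and $3G_\delta/\delta\ge1$, the competitive ratio stated in [1] holds with probability one once the prices are made steeper and placements are computed exactly. Neither change can be omitted on general clusters. Both can be omitted when the machines are proportional and entire jobs are small.

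## Appendix A: Proof of the Competitive Ratio

Fix a run with nonnegative exponents, so that prices never decrease. Let $\bar p$ be the final prices and put $\Phi=\sum_kC_k\bar p_k$. For an admitted job, let $\lambda_i$ be its utility minus its cost on arrival. For a rejected job, let $\lambda_i=0$. Put $\Lambda=\sum_i\lambda_i$.

Finishing early cannot lower a utility. Hence $\lambda_i$ is nonnegative and is at least every payoff in Step 2 of Algorithm 1.

**Lemma 5.** *Suppose that the slot routine is $\kappa$-approximate and that a schedule $\pi$ of job $i$ fits when $i$ arrives. Then $u(\pi)\le\lambda_i+\kappa\,\bar p\cdot d(\pi)$, and the run admits at least one job.*

*Proof.* Let $\pi$ end in slot $\tilde t$. Write $V_i=\sum_{t=a_i}^{\tilde t}v_t$ with nonnegative integers $v_t$ such that $\pi$ trains at least $v_t$ samples in slot $t$. Then

$$u(\pi)-\lambda_i\le\Theta(\tilde t,V_i)\le\sum_t\theta(t,v_t)\le\kappa\,\bar p\cdot d(\pi).$$

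In particular, $\Theta(\tilde t,V_i)$ is finite, so it is the cost of a fitting schedule. If no earlier job was admitted, all prices equal $L$. This cost is then at most $\Phi_0<u(\pi)$, and job $i$ is admitted. ∎

**Lemma 6.** *Let Assumption 1 hold, and let all exponents be at most $\sigma$, where $1\le\sigma\le1/\eta$. If some job is admitted, then*

$$\Lambda+\Phi\le\big(\sigma+\sigma^2\eta+\tfrac12\big)\mathrm{ALG}.$$

*Proof.* Put $B=\sigma+\sigma^2\eta\ge1$. Since $e^x-1\le x(1+x)$ on $[0,1]$, admitting demand $d$ at prices $p$ raises $C_kp_k$ by at most

$$C_kp_k\big(e^{\sigma d_k/C_k}-1\big)\le B\,p_kd_k.$$

Summing over resources and admitted jobs gives $\Phi-\Phi_0\le B(\mathrm{ALG}-\Lambda)$. Hence $\Lambda+\Phi\le B\cdot\mathrm{ALG}+\Phi_0$. Applying (2) to any admitted job gives $\Phi_0\le\mathrm{ALG}/2$. ∎

**Proof of Theorem 2.** Feasibility was noted in Section 4.1, and we may assume $\mathrm{OPT}>0$. With $\sigma=2\epsilon-1$ we have $\sigma\eta\le\sigma^2\eta\le\frac12$, so the factor in Lemma 6 is at most $2\epsilon$. It suffices to show that some job is admitted and that $\mathrm{OPT}\le\kappa(\Lambda+\Phi)$.

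*Case 1: every $\pi_i^*$ fits when job $i$ arrives.* By Lemma 5, some job is admitted and

$$\mathrm{OPT}\le\Lambda+\kappa\sum_k\bar p_k\sum_{i\in\mathcal I^*}d_k(\pi_i^*)\le\Lambda+\kappa\Phi.$$

*Case 2: some $\pi_i^*$ would overflow a resource $k=(t,h,r)$ when job $i$ arrives.* Then job $i$ uses type $r$, and $\rho_k>(1-\eta)C_k$. So some job was admitted, and

$$\Phi\ge C_k\bar p_k\ge LC_ke^{\sigma(1-\eta)}\ge LC_ke^{2\epsilon-2}.$$

Every schedule contains a worker and a PS. By (2), its utility is therefore at most $Le^\epsilon$ times its total demand. Summing over the optimal solution gives $\mathrm{OPT}\le e^\epsilon\Phi_0$. Applying (2) to job $i$, and then Assumption 1, we obtain

$$
\mathrm{OPT}\le e^\epsilon\Phi_0
\le\tfrac12Le^{2\epsilon}(\alpha_i^r+\beta_i^r)
\le\tfrac\eta2\,LC_ke^{2\epsilon}\le\Phi,
$$

where the last step uses $\eta/2\le e^{-2}$.

This proves the bound $2\kappa\epsilon$. For Algorithm 2, Lemma 1 gives $\kappa=1$. ∎

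## Appendix B: Proof of Theorem 3

Assume $\mathrm{OPT}>0$. For every type that some schedule uses, (2) and (3) give $U^r\ge2L/\eta>L$, so $0\le\sigma_r\le\epsilon$. The prices of the other types never change.

Let $\pi_i^h$ be $\pi_i^*$ with all its workers and PSs moved to machine $h$. Since $\tau_i^{\rm int}\le\tau_i^{\rm ext}$, this is a schedule with the same utility. We claim that some job is admitted and that, for every $i\in\mathcal I^*$ and every $h$,

$$u(\pi_i^*)\le\lambda_i+e^{1/8}\,\bar p\cdot d(\pi_i^h). \tag{4}$$

Suppose first that $\pi_i^h$ fits on arrival. The published routine does at least as well as every fitting single-machine placement. The proof of Lemma 5 therefore applies to $\pi_i^h$ with $\kappa=1$ and gives both claims.

Otherwise $\pi_i^h$ would overflow some $k=(t,h,r)$. By (3), $\rho_k>(1-\eta)C_k$. So some job was admitted, and $\bar p_k\ge U^re^{-\epsilon\eta}\ge U^re^{-1/8}$. In slot $t$, the schedule has both a worker and a PS on $h$, so $d_k(\pi_i^h)\ge\alpha_i^r+\beta_i^r$. Now (2) gives (4).

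Multiply (4) by $\omega_h$ and sum over $h$ and $i\in\mathcal I^*$. The weighted demand on resource $(t,h,r)$ is

$$\omega_h\sum_{i\in\mathcal I^*}\sum_{h'}d_{(t,h',r)}(\pi_i^*)\le\omega_hC^r=C_h^r.$$

Hence, by Lemma 6 with $\sigma=\epsilon\ge1$,

$$\mathrm{OPT}\le e^{1/8}(\Lambda+\Phi)\le e^{1/8}\big(\epsilon+\tfrac58\big)\mathrm{ALG}\le2\epsilon\cdot\mathrm{ALG}.\qquad∎$$
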